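# The Price of Ignoring Drift: Sharp Input Limits for Linear Consensus over Shrinking Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much unmodeled drift a network tolerates when the linear consensus protocol runs over shrinking intervals, with gain inversely proportional to the interval length, and must meet an input bound without clipping. The agents are fully actuated, have constant input matrices and bounded Lipschitz drifts, use standard symmetric lazy weights, and start sufficiently close together. On the harmonic partition of Padmanabhan and Ornik, the tolerable drift is $\Theta((\log N)^{-3/2})$ in the worst case over connected graphs with at most $N$ vertices. For a fixed positive Lipschitz constant, no partition with nonincreasing intervals chosen independently of $N$ tolerates more than order $(\log N)^{-5/6}$. Intervals proportional to $n^{-1}\exp((1+\log n)^{2/3})$ attain this order. Both limits are realized by scalar agents on trees of maximum degree three.

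**Keywords:** Consensus, constrained systems, driftless systems, fundamental limits.

## 1 Introduction

A controller that ignores the drift of a system has to overcome that drift with gain, and high gain is hard to reconcile with bounded actuators. Padmanabhan and Ornik [1] reconcile the two for a single fully actuated system. They divide time into intervals of length $\Delta t_n=t^*/n$, and on each interval apply the input that would bring the driftless model $\dot x=g_0u$ to the target. The gain $1/\Delta t_n$ diverges, but the error shrinks at the same rate. Apart from bounds on $t^*$, their condition for admissible inputs is $2c\|g_0^\dagger\|_\infty<1$, where $c$ bounds the ignored terms. The constant $2$ does not depend on the dimension.

The last open question in [1] asks whether the linear consensus protocol, used over such intervals, brings nonlinear agents to agreement, and whether the input constraint survives. In this paper, we show that both hold for small drift, but that no condition independent of the network size suffices. We find the exact order of the loss, and how far it can be reduced by redesigning the intervals.

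### 1.1 Related Work

The closest works are [1] and its finite-horizon extension [2], both of which treat a single system. For networks, strong diffusive coupling is known to give approximate synchronization of heterogeneous agents [3], and nonlinear funnel coupling gives prescribed transients [4]. Consensus under input saturation remains an active subject [5]. Losses that grow with network size have been established for the coherence of lattices under noise [6] and for peaking in platoons [7]. To our knowledge, no earlier work determines the worst-case input of a linear protocol with growing gain, or optimizes it over the sampling schedule.

Our tools come from the theory of Markov chains. Bounding the input is a weighted version of $\ell^\infty$ maximal regularity for power-bounded operators [8]. The first two estimates in Lemma 1 are $\ell^1$ relatives of the analyticity and square-function estimates for symmetric Markov semigroups [9–11]. Controlling total variation by entropy increments is also an established technique [12]. Trees with subdivided edges were used by Lubetzky and Sly [13] to produce the cutoff phenomenon; see also [14]. We adapt that idea to many time scales at once, and prove the versions of these tools that we need.

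### 1.2 Contributions

Under the assumptions of Section 2, and in the worst case over networks of at most $N$ agents that start in agreement, we prove the following.

- The harmonic partition tolerates drift of order exactly $(\log N)^{-3/2}$. The limit holds for every $t^*$, and already for constant drifts.
- For a fixed positive Lipschitz constant, every fixed partition with nonincreasing intervals tolerates drift of order at most $(\log N)^{-5/6}$.
- An explicit partition attains the order $(\log N)^{-5/6}$.

Section 2 states the problem, and Section 3 introduces the two partitions. Section 4 proves the guarantees, which also allow initial disagreement. Section 5 proves the matching limits. Sections 6 and 7 contain examples and a discussion.

## 2 Problem Formulation

We consider at most $N$ agents, where $N\ge2$, with dynamics
$$\dot x_i(t)=f_i(x_i(t))+g_iu_i(t),\qquad x_i(t)\in\mathbb R^d, \tag{1}$$
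and input constraint
$$\|u_i(t)\|\le1\quad\text{for all } i \text{ and } t. \tag{2}$$
Unmarked norms are $\infty$-norms, logarithms are natural, and $\Lambda:=\log N$. The letter $C$ denotes positive absolute constants that may change from line to line.

**Assumption 1.** Each $f_i$ is $D_f$-Lipschitz and satisfies $\|f_i\|\le c$ on $\mathbb R^d$. Each $g_i$ is a constant matrix of full row rank whose pseudoinverse satisfies $\|g_i^\dagger\|\le1$.

The last inequality is a choice of units, in which the condition of [1] becomes $c<1/2$. The drift bound is global because the agreement value need not stay in a bounded set.

**Assumption 2.** The agents are the vertices of a connected undirected graph of maximum degree $d_{\max}$. The weight matrix $W$ is symmetric and stochastic, with $W_{ii}\ge1/2$. For $i\ne j$, we have $W_{ij}\ge1/(2d_{\max})$ on edges and $W_{ij}=0$ otherwise.

This covers $W=I-L/(2d_{\max})$, where $L$ is the graph Laplacian, as well as the lazy Metropolis weights.

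A *partition* is a sequence $0=t_0<t_1<\cdots$ tending to infinity for which $\Delta t_n=t_n-t_{n-1}$ is nonincreasing. On $[t_{n-1},t_n)$, agent $i$ applies
$$u_i=g_i^\dagger v_n(i),\qquad v_n(i):=\frac1{\Delta t_n}\sum_jW_{ij}\big(x_j(t_{n-1})-x_i(t_{n-1})\big). \tag{3}$$
The network protocol is not written out in [1]. We obtain (3) from the single-system law there by replacing the target with a local average. In the driftless model, each interval then performs one step of linear consensus.

**Problem 1.** Choose a partition such that (3) satisfies (2) and $\max_{i,j}\|x_i(t)-x_j(t)\|\to0$ as $t\to\infty$.

For a given partition and a given $D_f$, the *tolerable drift* $c^*(N)$ is the supremum of those $c$ for which the partition solves Problem 1 in every network of at most $N$ agents that satisfies Assumptions 1 and 2 and starts in agreement.

## 3 Method

We compare the harmonic partition of [1],
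$$\Delta t_n=\frac{t^*}{n}, \tag{4}$$
with the partition
$$\Delta t_n=\frac{t^*}{n}\exp\!\big((1+\log n)^{2/3}\big). \tag{5}$$
In both cases $\Delta t_n$ decreases to zero, while $n\Delta t_n$ is nondecreasing and at least $t^*$. Moreover,
$$\frac{t_n}{n\Delta t_n}\le\begin{cases}1+\log n&\text{for (4)},\\ 3(1+\log n)^{1/3}&\text{for (5)}.\end{cases} \tag{6}$$
For the second line, put $Z=1+\log n$. Then $t_n\le t^*\big(e+\int_1^Ze^{z^{2/3}}dz\big)$, and the integral is at most $\frac32Z^{1/3}e^{Z^{2/3}}$.

Let $\bar f_n(i)$ be the mean of $f_i(x_i(t))$ over $[t_{n-1},t_n]$, and let $W$ act on the agent index. For any partition, $x(t_n)=Wx(t_{n-1})+\Delta t_n\bar f_n$. Hence
$$x(t_n)=W^nx(0)+\sum_{k=0}^{n-1}\Delta t_{n-k}W^k\bar f_{n-k} \tag{7}$$
and
$$v_{n+1}=\frac{(W^{n+1}-W^n)x(0)}{\Delta t_{n+1}}+\sum_{k=0}^{n-1}(W^{k+1}-W^k)a_k,\qquad a_k:=\frac{\Delta t_{n-k}}{\Delta t_{n+1}}\bar f_{n-k}. \tag{8}$$

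Informally, the sum in (8) contains two competing effects. If the intervals shrink quickly, displacement accumulated early can reach an agent late, when the gain is high. If they shrink slowly, the drift has time to change on many time scales, and the responses add up. For $t_n\approx\exp((\log n)^\beta)$, these effects amplify the drift by about $\Lambda^{3/2-\beta}$ and $\Lambda^{(1+\beta)/2}$, respectively. Partition (5) balances them at $\beta=2/3$.

## 4 Convergence and Boundedness Properties

We first bound the rows of the matrices in (8). Fix an agent, let $\pi_k$ be its row of $W^k$, and set $\delta_k:=\|\pi_{k+1}-\pi_k\|_1$.

**Lemma 1.** *Under Assumption 2,*

*(a) $\delta_k\le2\sqrt\Lambda/(k+1)$ for all $k\ge0$;*

*(b) $\sum_{k\ge0}(k+1)\delta_k^2\le16\Lambda$;*

*(c) $\delta_k\le Ck^{-2}$ for all $k\ge N^4$.*

*Proof.* For a real function $z$ on the vertices, let $V_i(z):=W(z^2)(i)-(Wz)(i)^2$ be its variance under the $i$th row of $W$. Since $W_{ii}\ge1/2$,
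$$V_i(z)=\tfrac12\sum_{j,j'}W_{ij}W_{ij'}\big(z(j)-z(j')\big)^2\ge\tfrac12\sum_jW_{ij}\big(z(j)-z(i)\big)^2. \tag{9}$$

Fix $k$. Choose $z$ with $\|z\|\le1$ and $\delta_k=\langle\pi_k-\pi_{k+1},z\rangle$, and write $z_r=W^rz$. For each $0\le s\le k$, symmetry of $W$ and the Cauchy–Schwarz inequality give
$$\delta_k=\tfrac12\sum_{i,j}W_{ij}\big(\pi_s(i)-\pi_s(j)\big)\big(z_{k-s}(i)-z_{k-s}(j)\big)\le\sqrt{A_sB_s}, \tag{10}$$
where, omitting terms with zero denominator,
$$A_s=\tfrac12\sum_{i,j}W_{ij}\frac{(\pi_s(i)-\pi_s(j))^2}{\pi_s(i)+\pi_s(j)},\qquad B_s=\sum_{i,j}\pi_s(i)W_{ij}\big(z_{k-s}(i)-z_{k-s}(j)\big)^2.$$
By (9),
$$B_s\le2\big(\langle\pi_{s+1},z_{k-s}^2\rangle-\langle\pi_s,z_{k-s+1}^2\rangle\big).$$
This telescopes, so $\sum_{s=0}^kB_s\le2$.

Let $H_s\in[0,\Lambda]$ be the entropy of $\pi_s$. A nonnegative random variable $Y$ with finitely many values satisfies
$$\operatorname{Var}\sqrt Y\le\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY.$$
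Indeed, by homogeneity we may take $\mathbb EY=1$. Then $y\log y\ge2(y-\sqrt y)$ shows that the right side is at least $2(1-\mathbb E\sqrt Y)\ge1-(\mathbb E\sqrt Y)^2$. Apply this to $\pi_s$ under each row of $W$ and sum over the rows. Since $W$ is doubly stochastic, we obtain $\sum_iV_i(\sqrt{\pi_s})\le H_{s+1}-H_s$. Using $(y-y')^2/(y+y')\le2(\sqrt y-\sqrt{y'})^2$ and (9), we conclude that $A_s\le2(H_{s+1}-H_s)$.

Summing (10) over $r\le s\le k$ and applying the Cauchy–Schwarz inequality again yields
$$(k-r+1)\,\delta_k\le2\sqrt{H_{k+1}-H_r}.$$
Taking $r=0$ proves (a). Taking $r=\lceil k/2\rceil$ gives
$$(k+1)\delta_k^2\le\frac{16\,(H_{k+1}-H_{\lceil k/2\rceil})}{k+1}.$$
In the sum over $k$, the increment $H_{s+1}-H_s\ge 0$ has coefficient $16\sum_{k=s}^{2s}(k+1)^{-1}\le16$. This proves (b).

Finally, a Euclidean unit vector $z$ with zero sum has two entries differing by at least $N^{-1/2}$. They are joined by a path with fewer than $N$ edges, each of weight at least $1/(2N)$. Hence $\langle z,(I-W)z\rangle\ge1/(2N^3)$. The eigenvalues of $W$ lie in $[0,1]$, so $\delta_k\le\sqrt N e^{-k/(2N^3)}$. For $k\ge N^4$ this is at most $k^{1/8}e^{-k^{1/4}/2}$, proving (c). ∎

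**Theorem 1 (Input Constraint and Consensus).** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, and let*
$$t^*\ge4\sqrt\Lambda\,\max_{i,j}\|x_i(0)-x_j(0)\|.$$
*Then Problem 1 is solved*

*(i) by partition (4), if $c\le c_0\Lambda^{-3/2}$;*

*(ii) by partition (5), if $c\le c_0\Lambda^{-5/6}$ and $D_ft^*\le\exp(\Lambda^{2/3})$.*

*Proof.* We may assume that $c$ equals its stated upper bound, and that $c_0$ is small enough to give $c_0<1$ and $c\le1$. We prove $\|v_{n+1}\|\le1$ by induction on $n$, bounding (8) at a fixed agent.

The entries of $\pi_{n+1}-\pi_n$ sum to zero, and $(n+1)\Delta t_{n+1}\ge t^*$. By Lemma 1(a), the first term of (8) therefore has norm at most $1/2$. This settles $n=0$. For $n\ge1$, we split the sum in (8).

*Part 1: Terms with $k\ge n/2$.* Their total norm is at most
$$c\,\frac{t_n}{\Delta t_{n+1}}\max_{k\ge n/2}\delta_k\le2c\,\frac{t_n}{n\Delta t_n}\cdot n\max_{k\ge n/2}\delta_k.$$
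By Lemma 1, $n\max_{k\ge n/2}\delta_k$ is at most $4\sqrt\Lambda$ when $n<2N^4$, and at most $C/n$ otherwise. By (6), these terms contribute at most $Cc\Lambda^{3/2}$ in case (i), and at most $Cc\Lambda^{5/6}$ in case (ii). Both bounds equal $Cc_0$.

*Part 2: Terms with $k<n/2$.* Here $\Delta t_{n-k}\le\frac n{n-k}\Delta t_n\le2\Delta t_n\le4\Delta t_{n+1}$, so $\|a_k\|\le4c$. Lemma 1(a) and (c) give $\sum_k\delta_k\le C\Lambda^{3/2}$. In case (i), these terms therefore contribute at most $Cc_0$.

In case (ii), we use the Lipschitz property. By the induction hypothesis, all agents have speed at most $2$ on $[0,t_n]$. Thus $\|\bar f_{n-k}-\bar f_n\|\le4D_f(k+1)\Delta t_n$, and
$$\|a_k-a_0\|\le16D_f(k+1)\Delta t_n+\frac{4ck}n.$$
Together with $\|a_k\|\le4c$, this gives
$$\|a_k-a_0\|\le16c\min\Big\{1,\frac{k+1}K\Big\},\qquad K:=\frac{n}{1+D_fn\Delta t_n/c}.$$

If every $a_k$ is replaced by $a_0$, the sum telescopes and has norm at most $8c$. To bound the error of this replacement, use Lemma 1(c) for $k\ge N^4$, and Lemma 1(b) with the Cauchy–Schwarz inequality for the other terms. With $n'=\min\{n,N^4\}$, the error is at most
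$$Cc+64c\sqrt\Lambda\,\Big(\sum_{s=1}^{n'}\frac{\min\{1,s/K\}^2}{s}\Big)^{1/2}\le Cc\sqrt\Lambda\,\Big(2+\log^+\frac{n'}K\Big)^{1/2}. \tag{11}$$

The hypotheses of case (ii) give
$$\frac nK\le\frac C{c_0}\exp\!\big(2\Lambda^{2/3}+(1+\log n)^{2/3}\big).$$
For $n\le N^8$, this implies $\log^+(n'/K)\le C\Lambda^{2/3}+\log(1/c_0)$. For $n>N^8$, it implies $n/K\le C\sqrt n/c_0$. Then $n'/K\le\sqrt n/K\le C/c_0$, and the same bound holds. Hence (11) is at most $Cc_0\sqrt{1+\log(1/c_0)}$.

For a small absolute $c_0$, Parts 1 and 2 together contribute at most $1/2$. This completes the induction and proves (2).

It also gives $\|(W-I)x(t_n)\|\le\Delta t_{n+1}\to0$. The kernel of $W-I$ consists of the agreement states, so the disagreement at the instants $t_n$ tends to zero. Between $t_n$ and $t_{n+1}$ each agent moves by at most $2\Delta t_{n+1}$, and consensus follows. ∎

**Remark 1.** Case (i) uses only the bound $\|\bar f_n\|\le c$. The same induction therefore covers state-dependent Lipschitz input matrices, with $g_i(x_i(0))$ in the role of $g_i$, provided that $\|f_i(x)+(g_i(x)-g_i(x_i(0)))u\|\le c$ for all $x$ and all $\|u\|\le1$.

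## 5 Limits on the Tolerable Drift

We now show that neither exponent can be improved. The construction is a tree on which the position of the random walk with transition matrix $W$ reveals the elapsed number of steps, up to a small relative error. By (7), drift at a given agent then acts on the root after a predictable delay.

For integers $b,\ell\ge1$ and $J\ge2$, build the tree $\mathcal T(b,J,\ell)$ as follows. Start with a root $o$, which is the only current end. In generation $s=0,\dots,bJ-1$, attach to each current end two paths with $\ell_s=\ell\,2^{\lfloor s/b\rfloor}$ edges. Their far endpoints become the new ends. The resulting tree has maximum degree three and at most $\ell\,2^{(b+1)J}$ vertices.

**Lemma 2.** *Suppose $\varepsilon:=96/\sqrt b\le1/6$. Let $W$ satisfy Assumption 2 on $\mathcal T(b,J,\ell)$, and let $X_k$ be the walk started at $o$. There is a function $F\ge0$ on the vertices, with $F(o)=0$, such that*
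$$\mathbb P\big(|F(X_k)-k|\le\varepsilon T\text{ for all }k\le T\big)\ge\tfrac78$$
*for every integer $T$ with $b\ell^2\le T\le4^{J-2}b\ell^2$.*

*Proof.* Define a flow directed away from the root. At each non-leaf vertex, add one unit to the incoming flow, which is zero at the root, and split the total equally among the outgoing edges. Let $F$ increase along each edge by its flow divided by its weight. Then $WF-F=1$ at every non-leaf vertex.

On a path of generation $s$, the flows are $\varphi,\varphi+1,\dots,\varphi+\ell_s-1$ for some $\varphi$, and the next generation starts with flow $(\varphi+\ell_s)/2$. By induction, $1/2\le\varphi\le\ell_s$. All edge weights lie in $[1/6,1/2]$. Thus $F$ increases by at most $12\ell_s$ on each edge of this path, and by at least $\ell_s^2$ along the whole path.

If $\lfloor s/b\rfloor=\sigma\ge1$, both endpoints of an edge of generation $s$ therefore satisfy $F\ge4^{\sigma-1}b\ell^2$. It follows that all neighbors $i,j$ in the tree satisfy
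$$\big(F(j)-F(i)\big)^2\le\frac{576}b\big(F(i)+b\ell^2\big). \tag{12}$$
Similarly, $F\ge4^{J-1}b\ell^2$ at the leaves.

Let $\tau$ be the first time the walk visits a leaf. Then $M_k=F(X_{k\wedge\tau})-k\wedge\tau$ is a martingale with $M_0=0$, so $\mathbb EF(X_{k\wedge\tau})\le k$. Summing conditional variances and using (12),
$$\mathbb EM_T^2\le\frac{576}b\,T(T+b\ell^2)\le\frac{\varepsilon^2T^2}8.$$
By Doob's maximal inequality, $\max_{k\le T}|M_k|\le\varepsilon T$ with probability at least $7/8$. On this event, $F(X_{k\wedge\tau})\le2T<4^{J-1}b\ell^2$ for all $k\le T$. Hence $\tau>T$, and the claim follows. ∎

In the rest of this section, $N$ exceeds a sufficiently large absolute constant, and $h=4^q$ is the power of four with $\Lambda/40<h\le\Lambda/10$. In particular, $16^h\le N$.

We say that a partition *has amplification at least $\Gamma$* if some tree with at most $N$ vertices and maximum degree three has the following property. For every $W$ satisfying Assumption 2 and every $c>0$, there are scalar agents satisfying Assumption 1, with $g_i=1$ and $x_i(0)=0$, for which (3) produces an input of size at least $\Gamma c$.

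The next two lemmas realize the two effects described in Section 3.

**Lemma 3.** *Let $\psi:=\log(t_{16^h}/t_{2^h})$. If $\psi\le h^{3/4}$, the partition has amplification at least $h^{3/2}/(C\psi)$, realized by constant drifts.*

*Proof.* We first find a block of steps that occupies little time. For integers $h/2<r\le h$, let $T_r=4^{q+r}$ and
$$\alpha_r=\log\frac{t_{T_r}}{t_{T_r/2}},\qquad\beta_r=\log\frac{t_{T_r}}{t_{4^r}}.$$
All these indices lie in $[2^h,16^h]$. The intervals $(T_r/2,T_r]$ are disjoint, and the intervals $(4^r,T_r]$ cover each point at most $q$ times. Hence $\sum_r(\alpha_r+\beta_r/q)\le2\psi$, and some $r$ satisfies
$$\alpha_r\le4\psi/h,\qquad\beta_r\le4q\psi/h\le\log2.$$

Use the tree $\mathcal T(h,2,2^r)$, which has at most $2^{3h+2}\le N$ vertices. Lemma 2 applies with $T=T_r$ and $\varepsilon=96/\sqrt h$. The number $m=\varepsilon T$ is an integer and is at least $4^r$.

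The range $[T/2,T]$ contains at least $1/(12\varepsilon)$ consecutive blocks of length $3m$. One of them, $[n,n+3m]$, satisfies $\log(t_{n+3m}/t_n)\le48\varepsilon\psi/h\le1$. Consequently,
$$t_{n+3m}-t_n\le\frac{96\,\varepsilon\psi}h\,t_n,\qquad t_n\le t_T\le2t_m. \tag{13}$$

Give drift $c$ to the agents with $F(i)\ge n+m$, and drift zero to the others. By (7),
$$x_o(t_s)=c\sum_{k=0}^{s-1}\Delta t_{s-k}\,\mathbb P\big(F(X_k)\ge n+m\big).$$
By Lemma 2, the probability is at most $1/8$ for $k<n$, and at least $7/8$ for $n+2m\le k<n+3m$. Therefore
$$x_o(t_{n+3m})-x_o(t_n)\ge\tfrac78ct_m-\tfrac18ct_n\ge\tfrac5{16}ct_n.$$
The root has no drift, so this displacement is the integral of its input. Dividing by the duration in (13) proves the lemma. ∎

**Lemma 4.** *Let $J=\lceil h^{2/3}\rceil$. Suppose that an even integer $n$ satisfies*
$$4^Jh\le n\le16^h,\qquad\Delta t_{n/2}\le2\Delta t_n,\qquad D_fn\Delta t_n\ge4^Jh.$$
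*Then the partition has amplification at least $h^{5/6}/C$.*

*Proof.* Let $b=\lfloor h^{1/3}\rfloor$ and $\varepsilon=96/\sqrt b$. Let $\ell$ be the largest power of two with $4^{J-2}b\ell^2\le n/4$. Put $T_-=b\ell^2$ and $T_+=4^{J-2}T_-$. Then $T_+\le n/4$ and $T_->4^{-J}n$. Since $\ell\le4^h$ and $(b+1)J\le2h$, the tree $\mathcal T(b,J,\ell)$ has at most $N$ vertices.

We first prescribe the drifts as functions of time, and then realize them as functions of the state.

*Part 1: Time-dependent drifts.* If $T_-\le F(i)\le T_+$, let $\phi_s(i)$ be the number
$$\frac12+\frac{s-n+F(i)}{8\varepsilon F(i)}$$
clipped to $[0,1]$. For all other agents, let $\phi_s(i)=0$. Thus $\phi_s(i)$ is nondecreasing in $s$ and vanishes for $s\le n/2$. For agents of the first kind, it is linear on the range $|s-n+F(i)|\le4\varepsilon F(i)$.

Let the drift $w_i(t)$ be linear on each interval of the partition, with
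$$w_i(t_s)=\frac c2+\frac c{16}\phi_s(i).$$
Set $\bar\phi_s=(\phi_{s-1}+\phi_s)/2$, $\xi_s=\Delta t_s\bar\phi_s$ and $\xi_0=0$. By (7), for $1\le r\le n$,
$$x(t_r)-x(t_{r-1})=\frac c2\Delta t_r\mathbf 1+\frac c{16}\sum_{s=1}^rW^{r-s}(\xi_s-\xi_{s-1}).$$
The terms with $s\le n/2$ vanish. For $n/2<s\le r$, we have, entrywise,
$$\begin{aligned}\xi_s-\xi_{s-1}&=\Delta t_s(\bar\phi_s-\bar\phi_{s-1})-(\Delta t_{s-1}-\Delta t_s)\bar\phi_{s-1}\\&\ge\tfrac12\Delta t_r(\phi_s-\phi_{s-1})-(\Delta t_{s-1}-\Delta t_s)\mathbf 1.\end{aligned}$$
When $r>n/2$, the subtracted coefficients sum to $\Delta t_{n/2}-\Delta t_r\le\Delta t_r$. Since $W$ is stochastic, for all $r\le n$,
$$\frac{x(t_r)-x(t_{r-1})}{\Delta t_r}\ge\frac{7c}{16}\mathbf 1+\frac c{32}\sum_{k=0}^{r-1}W^k(\phi_{r-k}-\phi_{r-k-1}). \tag{14}$$
Every term of the last sum is nonnegative.

Take $r=n$, and consider the entry at the root of a term with $2T_-\le k\le T_+/2$. By Lemma 2, with probability at least $7/8$ the value $F=F(X_k)$ satisfies $|F-k|\le\varepsilon k$. On this event, $F\in[k/2,2k]\subseteq[T_-,T_+]$. Since $\varepsilon k\ge1$, also $|F-k|+1\le4\varepsilon F$. Both $n-k$ and $n-k-1$ then lie in the linear range for the agent $X_k$, and
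$$\phi_{n-k}(X_k)-\phi_{n-k-1}(X_k)=\frac1{8\varepsilon F}\ge\frac1{16\varepsilon k}.$$
The root has drift $c/2$, so (14) gives
$$v_n(o)\ge-\frac c{16}+\frac c{32}\cdot\frac7{128\,\varepsilon}\,(J-3)\log4\ge\frac{c\,h^{5/6}}C.$$

*Part 2: Realization by Lipschitz drifts.* Within an interval, the input is constant and the drift varies by at most $c/16$. By (14), every agent therefore has velocity at least $3c/8$ throughout $[0,t_n]$. Each $x_i$ is strictly increasing there, so we may define $f_i(x_i(t)):=w_i(t)$ and extend $f_i$ by constants on both sides.

Clearly $|f_i|\le c$. On $[0,t_n]$, the slope of $w_i$ is at most $c/(128\,\varepsilon T_-\Delta t_n)$. The Lipschitz constant of $f_i$ is thus at most
$$\frac1{48\,\varepsilon T_-\Delta t_n}\le\frac{4^J}{48\,\varepsilon n\Delta t_n}\le\frac{D_f}{48\,\varepsilon h}\le D_f.$$
By uniqueness of solutions, system (1) with these drifts follows the trajectory of Part 1 up to time $t_n$. ∎

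We can now state the main result. It shows that a partition cannot avoid both effects.

**Theorem 2 (Violation of the Input Constraint).** *There are absolute constants $C_0$ and $N_0$ such that the following holds for $N\ge N_0$. Suppose that either*

*(i) the partition is (4), with any $t^*>0$, and $c\ge C_0\Lambda^{-3/2}$; or*

*(ii) the partition is arbitrary, $D_f\Delta t_1\ge\exp(-\Lambda^{2/3})$, and $c\ge C_0\Lambda^{-5/6}$.*

*Then there is a tree with at most $N$ vertices and maximum degree three on which, for every $W$ satisfying Assumption 2, protocol (3) violates (2) for some scalar agents that satisfy Assumption 1 and start in agreement. In case (i), the drifts can be taken constant.*

*Proof.* For (4), we have $t_{16^h}/t_{2^h}\le(1+4h\log2)/(h\log2)\le5$. Lemma 3 gives amplification at least $h^{3/2}/C$. Since $h>\Lambda/40$, this proves (i).

For (ii), let $\theta_r=2^r\Delta t_{2^r}$ for $0\le r\le4h$, and let $B=\exp(2\Lambda^{2/3})$.

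Suppose first that $\max_r\theta_r\le B\Delta t_1$. The intervals are nonincreasing, so
$$t_{16^h}\le\sum_{r=0}^{4h}\theta_r\le(4h+1)B\Delta t_1.$$
Since $t_{2^h}\ge\Delta t_1$, we get $\psi\le Ch^{2/3}\le h^{3/4}$. Lemma 3 gives amplification at least $h^{5/6}/C$.

Otherwise, let $r$ maximize $\theta_r$, and put $n=2^r\le16^h$. Then $n\Delta t_n>B\Delta t_1$. This implies $n>B$ and $D_fn\Delta t_n>\exp(\Lambda^{2/3})$. Since $h\le\Lambda/10$, both quantities exceed $4^{\lceil h^{2/3}\rceil}h$ for large $N$. Also $r\ge1$, and $\theta_{r-1}\le\theta_r$ means that $\Delta t_{n/2}\le2\Delta t_n$. Lemma 4 gives amplification at least $h^{5/6}/C$, which completes the proof. ∎

**Corollary 1 (Tolerable Drift).** *As $N\to\infty$,*

*(i) for every $t^*>0$ and $D_f\ge0$, the harmonic partition has $c^*(N)=\Theta((\log N)^{-3/2})$;*

*(ii) for fixed $D_f>0$, every fixed partition has $c^*(N)=O((\log N)^{-5/6})$, and partition (5) with any fixed $t^*>0$ has $c^*(N)=\Theta((\log N)^{-5/6})$.*

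*Proof.* The agents start in agreement, so the lower bound on $t^*$ in Theorem 1 holds. For fixed positive $D_f$, $t^*$ and $\Delta t_1$, the conditions on $D_ft^*$ and $D_f\Delta t_1$ hold for all large $N$. Theorems 1 and 2 then give the result. ∎

## 6 Examples

The constants in Theorem 2 are large. The next two examples give explicit bounds for the harmonic partition, with agents that start in agreement.

### 6.1 Example 1: Paths and other slowly mixing networks

Let $Wz=(1-\lambda)z$ with $0<\lambda<1$ and $\|z\|=1$. Take scalar agents with $g_i=1$ and constant drifts $f_i=cz(i)$. For $n=\lfloor1/\lambda\rfloor$, we have $\lambda(n+1)\ge1$ and $(1-\lambda)^{n-1}\ge1/e$. Thus (8) gives
$$\|v_{n+1}\|=c\lambda(n+1)\sum_{s=1}^n\frac{(1-\lambda)^{n-s}}s\ge\frac ce\log\frac1\lambda.$$
The admissible drift therefore tends to zero along every family of networks whose spectral gap does.

On a path of $N$ agents with edge weights $1/4$, we may take $\lambda=\sin^2(\pi/(2N))$. Some input then has size at least $\frac{2c}e\log(2N/\pi)$, which exceeds $2c$ for $N\ge24$. Hence the single-system condition $c<1/2$ is already insufficient for 24 agents in a line.

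### 6.2 Example 2: Complete graph

With edge weights $1/(2(N-1))$, all nontrivial eigenvalues of $W$ are equal and at most $1/2$. Thus $\delta_k\le2^{1-k}$. Since $(n+1)/(n-k)\le k+2$, equation (8) gives
$$\|v_{n+1}\|\le c\sum_{k\ge0}(k+2)2^{1-k}=12c$$
for every $N$. The loss in Corollary 1 therefore depends on the communication graph, and does not follow from the number of agents alone.

## 7 Discussion

We have shown that the driftless method of [1] extends to consensus, and have determined the worst-case cost of that extension. The factor $2$ in its drift condition becomes a factor of order $(\log N)^{3/2}$. Redesigning the intervals, independently of the network size, reduces this to order $(\log N)^{5/6}$ and no further.

The limits concern protocol (3), whose input must satisfy the constraint on its own, as in [1]. They say nothing about clipped or other nonlinear protocols, or about agents that estimate their drift. Theorem 2(ii) allows the partition to depend on $N$, but does not cover first intervals shorter than $D_f^{-1}\exp(-(\log N)^{2/3})$. The comparison between (4) and (5) is asymptotic, and we have not optimized constants. Two questions remain open.

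- *State-dependent input matrices.* Remark 1 covers these for the harmonic partition. For (5), the ignored term would depend on the input, and our proof would need a bound on how quickly the input varies.
- *Designed weights.* Theorem 2 holds for all weights allowed by Assumption 2, and Lemma 1 relies on their symmetry. We do not know the best achievable order when directed or very unequal weights are designed together with the partition.
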